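\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{definition}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Realization of $n$-Port Damper--Spring--Inerter Networks with a Bounded Number of Elements Beyond the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network without levers whose admittance matrix has rank $r$ contains at least $r$ elements. This paper shows that, for each fixed $k$, one can decide in polynomial time whether an $n\times n$ matrix over $\mathbb{Q}(s)$ is the admittance of a network of at most $r+k$ springs, dampers and inerters, and construct such a network when it exists. Each kind of element may also be bounded separately. The number of ports is part of the input, and neither the topology nor the arrangement of terminals is given. The degree of the polynomial depends on $k$. For resistive networks with at most $r+1$ elements, an explicit condition is obtained. The results extend to any number of ports the realization problems solved by Chen, Wang, Zou and Chen for three ports with three resistors, and for one port with one damper, one inerter and three springs.

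\medskip
\noindent{\em Keywords:} Passive network synthesis, inerter, $n$-port resistive network, minimal realization, polynomial-time algorithm.
\end{abstract}

\section{INTRODUCTION}

Chen, Wang, Zou and Chen \cite{CWZC,Supp} characterized the admittances of three-port resistive networks with at most three elements \cite[Theorem~1]{Supp}. They also characterized those of one-port networks with one damper, one inerter and at most three springs \cite[Theorems~5 and~6]{Supp}. Wang and Chen \cite{WC} extended the first result to five resistors, and Chen and Smith \cite{CS} had treated one-ports with one damper, one inerter and any number of springs. Later work on element counts, such as \cite{Hug,WCL}, concerns one-ports of low degree. In all of these results the number of ports is fixed.

For arbitrary $n$, the classical tool is Cederbaum's decomposition \cite{Ced}; see also \cite{Wei}. It handles resistive networks on $n+1$ nodes and, dually, those whose resistors form no circuit. The conditions of \cite{2n} for $2n$ terminals involve a matrix of free parameters. To the author's knowledge, no polynomial-time test was available for networks that have both additional nodes and circuits of elements.

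Let $r$ be the rank of the given admittance. Three results are proved.
\begin{enumerate}
\item Theorem~1 is an explicit condition for realizability with at most $r+1$ resistors, for every $n$. It is a short development of Cederbaum's idea, and its condition ceases to be necessary at $r+2$.
\item Theorem~2 shows that, for fixed $k$, all realizations with at most $r+k$ resistors are covered by a list of configurations computable in polynomial time.
\item Theorem~3, the main result, decides in polynomial time, for fixed $k$, realizability with at most $r+k$ springs, dampers and inerters, with a separate bound on each kind.
\end{enumerate}
For fixed $n$ and $k$ one could try every graph. The point of Theorems~2 and~3 is that the cost is polynomial in $n$, although the number of graphs is superexponential. They give algorithms rather than coefficient inequalities like those of \cite{Supp}, and the exponent grows with $k$.

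Throughout, there are no levers or transformers, element values are positive, and internal nodes are allowed. Inputs to algorithms have rational coefficients, and time is measured in their bit length. Two standard facts are used.

\emph{Fact~A} \cite[Chs.~19, 20]{Sch}. A \emph{network matrix} has a row for each edge of an oriented tree, and each column is the signed indicator of a path in that tree. Such matrices are totally unimodular, and remain network matrices when rows or columns are deleted or negated. They can be recognized, and a tree constructed, in polynomial time.

\emph{Fact~B} \cite{BPR}. For rational polynomials in a fixed number of real variables, one can list all realizable sign conditions with an algebraic sample point for each, and eliminate quantifiers, in time polynomial in the number, degrees and bit sizes of the polynomials.

\section{Proof of Theorem~1}

\subsection{Preliminary Lemmas}

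\begin{definition}
As in \cite{Supp}, the \emph{augmented graph} has an oriented edge for each port and each element. The \emph{port graph} and the \emph{network graph} consist of all $N$ nodes together with the port edges and the element edges, respectively. Loops and parallel edges are allowed.
\end{definition}

Joining components at single nodes does not affect the admittance, so the augmented graph is assumed connected. If the admittance exists, the port voltages are independent, so the port graph is a forest. Its components are called \emph{clusters}. Their number is denoted by $h+1$, so that $N=n+1+h$. The cycle rank of the network graph is denoted by $c$.

A resistor is \emph{inner} if its ends lie in one cluster, and \emph{outer} otherwise. It is a \emph{bridge} if it lies on no circuit of the network graph.

For a resistive network with conductances $g_e$ and admittance $Y$,
\begin{equation}\label{eq:power}
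v^\top Yv=\min\sum_e g_eV_e^2 ,
\end{equation}
where $V_e$ is the voltage across $e$ and the minimum is over node potentials with port voltages $v$. The minimizer is the actual potential, unique up to a constant. Write $V_e=\phi_e^\top v$ for the resulting voltage. If $e$ is inner, then $\phi_e\in\{0,\pm1\}^n$ is the signed indicator of the port path joining its ends.

\begin{lemma}\label{lem:count}
Suppose that the network graph has $m$ resistors and $\kappa$ components. Then the rank of $Y$ is $r=n+1-\kappa$, and $m=r+h+c$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:power}, $\ker Y$ consists of the port voltages of potentials that are constant on each of the $\kappa$ components. Only the constant potentials give $v=0$. Hence $\dim\ker Y=\kappa-1$, and $m=N-\kappa+c=r+h+c$.
\end{IEEEproof}

The uniqueness in the next lemma is due to Cederbaum \cite{Ced}. It is stated in a closed form that is needed later. For a symmetric matrix $P$ and a pair $i,j$ with $P_{ij}\neq0$, where $i=j$ is allowed, define a vector $a^{ij}$ by
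\begin{equation}\label{eq:aij}
a^{ij}_l=\begin{cases}
\sgn P_{il}, & \text{if } P_{ij}P_{jl}P_{li}>0 \text{ and}\\
 & \quad |P_{il}|,|P_{jl}|\ge|P_{ij}|,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}
For each set $S$ that is the support of some $a^{ij}$, choose one such pair and define recursively
\begin{equation}\label{eq:w}
w(S)=|P_{ij}|-\sum_{S'\supsetneq S}w(S'),
\end{equation}
where $S'$ runs over these supports.

\begin{lemma}\label{lem:ced}
Let $P=\sum_eg_ea_ea_e^\top$, where $g_e>0$ and the $a_e$ are the columns of a totally unimodular matrix, nonzero and distinct up to sign. Then the $a_e$ are, up to sign, the vectors $a^{ij}$ whose supports have $w>0$, and the $g_e$ are these values of $w$.
\end{lemma}
\begin{IEEEproof}
Let $C_i$ be the set of columns that are nonzero in row $i$. No $2\times2$ minor equals $\pm2$, so the nonzero products $a_{ie}a_{je}$ all have the same sign. Thus $|P_{ij}|$ is the total weight of $C_i\cap C_j$, and a column is determined up to sign by its support.

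Take three distinct rows $i,j,l$, and let $\sigma=\sgn(P_{ij}P_{jl}P_{li})$. If a column is nonzero in all three rows, then $\sigma=1$. If each pair of the rows shares a column that vanishes in the third row, these three columns give a minor $\pm(1+\sigma)$ with $\sigma\ne0$, so $\sigma=-1$. Therefore $\sigma=1$ exactly when $C_i\cap C_j\cap C_l\ne\emptyset$, and then this set equals one of the three pairwise intersections. The same is trivially true when indices coincide.

It follows that $a^{ij}_l\ne0$ if and only if $C_l\supseteq C_i\cap C_j$. Given a column $e$, choose $i,j$ in its support with $|P_{ij}|$ least. For every $l$ in its support, the triple intersection contains $e$, and by minimality it equals $C_i\cap C_j$. Hence $a^{ij}=\pm a_e$.

Finally, for any $a^{ij}$, the columns whose support contains that of $a^{ij}$ are exactly those in $C_i\cap C_j$. Downward induction in \eqref{eq:w} shows that $w(S)=g_e$ if $S$ is the support of $a_e$, and that $w(S)=0$ if $S$ is the support of no column.
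\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~1:}
Let $Y$ be a real symmetric $n\times n$ matrix of rank $r$, and let $m\le r+1$. Choose a set $J$ of $r$ indices with $Y_{JJ}$ nonsingular, and put $E=Y_{JJ}^{-1}Y_{JJ^c}$. Then $Y$ is the admittance of a network with at most $m$ resistors if and only if one of the following holds, with $p\le m$ and positive weights:
\begin{enumerate}
\item $Y=\sum_{e=1}^p g_ea_ea_e^\top$, and $[a_1,\dots,a_p]$ is a network matrix;
\item $Y_{JJ}^{-1}=\sum_{e=1}^p \rho_ea_ea_e^\top$, and $[a_1,\dots,a_p,E]^\top$ is a network matrix.
\end{enumerate}
In either case it suffices to check the single expansion given by \eqref{eq:aij} and \eqref{eq:w}.

\begin{IEEEproof}
\textit{Sufficiency.} Under Condition~1, take the tree edges as ports and join the ends of path $e$ by a conductance $g_e$.

Under Condition~2, take as tree edges the resistances $\rho_e$ and the ports in $J^c$. Connect each port in $J$ across its path. With suitable orientations, Kirchhoff's laws give
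\begin{equation}\label{eq:mesh}
i_{J^c}=E^\top i_J,\qquad v_J+Ev_{J^c}=\sum_e\rho_ea_ea_e^\top i_J .
\end{equation}
The admittance is $[I,E]^\top Y_{JJ}[I,E]$, which equals $Y$ because $Y$ has rank $r$.

\textit{Necessity.} By Lemma~\ref{lem:count}, $h=0$ or $c=0$. If $h=0$, all resistors are inner, and \eqref{eq:power} gives Condition~1.

Let $c=0$. No nonzero vector of $\ker Y$ vanishes on $J^c$. Hence the $\kappa-1$ ports in $J^c$ connect the components of the network graph, and together with the resistors they form a spanning tree. Its fundamental circuits give equations of the form \eqref{eq:mesh}, with some matrix in place of $E$. Setting $v_{J^c}=0$ identifies that matrix as $E$ and the sum as $Y_{JJ}^{-1}$.

Deleting zero terms and merging terms with equal vectors up to sign preserves both conditions. The last assertion therefore follows from Lemma~\ref{lem:ced}.
\end{IEEEproof}

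For $n=m=3$ and $r\ge2$, this answers the question of \cite[Theorem~1]{Supp}. If $r\le1$, the necessary inequalities $|Y_{ij}|\le Y_{ii}$ show that a realizable matrix needs at most one resistor.

The bound $r+1$ cannot be raised in Theorem~1. Take the circuit $1,2,3,4,5,1$ with successive resistances $1,2,1,1,2$ and ports $(1,3)$, $(3,5)$, $(2,4)$. Then
\[
7Y^{-1}=\left[\begin{smallmatrix}12&-6&5\\-6&10&1\\5&1&12\end{smallmatrix}\right],\qquad
14Y=\left[\begin{smallmatrix}17&11&-8\\11&17&-6\\-8&-6&12\end{smallmatrix}\right].
\]
Formula \eqref{eq:w} gives the weights $6,5,1,1,3,6$ and $6,5,2,4,6,4$, respectively. Both expansions have six terms, although five resistors realize $Y$.

\section{Proof of Theorem~2}

The plan is to add ports until $h=0$, where Lemma~\ref{lem:ced} applies. To add a port one needs $\phi_e$ for an outer resistor $e$ of the unknown network. It is found by removing inner resistors until an outer one can be detected from a bounded number of columns of the admittance.

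\subsection{Preliminary Lemmas}

In this subsection $k$ is fixed, and constants may depend on it. Every network is resistive, has $h+c\le k$, and has a nonsingular admittance $Y$. By Lemma~\ref{lem:count}, its network graph is connected. Put
\[
\tau=(k+2)^2,\quad \Delta=8(\tau+1),\quad N_0=6(k+1)(\tau+1).
\]
For a node $u$, let $\chi_u\in\{0,\pm1\}^n$ be the port voltages of the potential that is $1$ at $u$ and $0$ elsewhere. Then $\chi_u^\top Yv$ is the current leaving $u$ through resistors.

\begin{definition}
A node is \emph{light} if it meets at most $\Delta$ ports. A \emph{probe} is one of the following parts of the network graph:
\begin{enumerate}
\item a light node of degree one, with its resistor;
\item a path $u_0u_1\cdots u_{\tau+1}$ whose interior nodes are light and have degree two.
\end{enumerate}
Its \emph{data} are its conductances and the vectors $\chi_u$ of the node of degree one or of the interior nodes.
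\end{definition}

The choice between a leaf and a long path is familiar from tree contraction \cite{MR}.

\begin{lemma}\label{lem:probe}
If $N>N_0$, the network contains a probe.
\end{lemma}
\begin{IEEEproof}
Suppose not. Since $n<N$, fewer than $2N/\Delta$ nodes are not light, and these include all nodes of degree one. The sum of $\deg u-2$ over all nodes is $2c-2$, so at most $2N/\Delta+2k$ nodes have degree above two.

Let $X$ be the set of nodes that are not light or do not have degree two. Then $|X|\le4N/\Delta+2k$. If $X$ is empty, the graph is a circuit and contains a probe. Otherwise, suppressing the nodes outside $X$ leaves $|X|-1+c$ edges, each of which carried at most $\tau$ suppressed nodes. Thus $N\le(\tau+1)(4N/\Delta+3k)$, which gives $N\le6k(\tau+1)$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:decode}
From $Y$ and the data of a probe, one can compute $\phi_e$ for each resistor of the probe. Each entry takes a bounded number of arithmetic operations and equality tests. If all resistors of the probe are inner, each of its conductances is one of the numbers
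\begin{equation}\label{eq:cand}
\pm(Y\chi_u)_l,\qquad \chi_u^\top Y\chi_u\pm(Y\chi_u)_l,
\end{equation}
where $1\le l\le n$ and $\chi_u$ belongs to the data.
\end{lemma}
\begin{IEEEproof}
For a node $u$ of degree one, $g_e\phi_e=Y\chi_u$, and both claims follow.

Consider a path. Apply unit voltage to port $l$ and zero voltage to the other ports. The potential $F$ is constant on each component of the port graph with port $l$ removed, so it takes at most $k+2$ values. The currents $I_t$ from $u_t$ to $u_{t+1}$ satisfy $I_t-I_{t-1}=(Y\chi_{u_t})_l$. Hence a trial value of $I_0$ determines $F$ along the path, up to a constant.

Only one trial value makes $F$ take at most $k+2$ values on the path. Indeed, the difference of two such potentials would be strictly monotone on $\tau+2$ nodes, while taking at most $(k+2)^2=\tau$ values. The correct value solves one of the linear equations $F(u_t)=F(u_{t'})$, $t\ne t'$, so it is found by trying them all. This gives entry $l$ of each $\phi_e$.

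Now let $e,f$ be inner resistors at an interior node $u$, oriented away from $u$. Then
\[
Y\chi_u=g_e\phi_e+g_f\phi_f,\qquad \chi_u^\top Y\chi_u=g_e+g_f .
\]
Their port paths lead from $u$ to different nodes, so some port lies on exactly one of them. This gives \eqref{eq:cand}.
\end{IEEEproof}

Up to $n$ inner bridges will have to be removed, which is too many to guess. They are recognized by the following test.

\begin{definition}
A \emph{split pair} is a pair $(x,\chi)$ of integer vectors with $x^\top\chi=1$ and $Y\chi=gx$ for some number $g$. It is identified with $(-x,-\chi)$. It is \emph{genuine} if exactly one resistor carries current when $v=\chi$, and \emph{spurious} otherwise.
\end{definition}

Note that $g=\chi^\top Y\chi>0$ and $\chi=Y^{-1}x/(x^\top Y^{-1}x)$. The first part of the next lemma is a special case of the uniqueness of orthogonal decompositions of lattices \cite{Kne}.

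\begin{lemma}\label{lem:pairs}
Distinct split pairs satisfy $x^\top\chi'=0$, and hence $\chi'^\top Y\chi=0$. The genuine pairs are exactly those with $x=\pm\phi_e$ for an inner bridge $e$. Every inner bridge gives such a pair, with entries in $\{0,\pm1\}$, and $e$ is then the resistor that carries current.
\end{lemma}
\begin{IEEEproof}
One has $\chi'^\top Y\chi=g\,x^\top\chi'=g'x'^\top\chi$. For distinct pairs, $\chi$ and $\chi'$ are not parallel. The Cauchy--Schwarz inequality then gives $(x^\top\chi')(x'^\top\chi)<1$. These two integers have the same sign, so both vanish.

For an inner bridge $e$, take the potential that is $1$ on one side of $e$ and $0$ on the other. Only $e$ carries current, and this current returns along the port path of $e$. This gives a genuine pair with $x=\pm\phi_e$.

Conversely, suppose that only $e$ carries current. Then $e$ is a bridge by the voltage law and is inner by the current law. The port currents are a multiple of $\phi_e$, so $x^\top\chi=1$ forces $x=\pm\phi_e$.
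\end{IEEEproof}

\begin{lemma}\label{lem:spurious}
There are at most $9(k+1)^3$ spurious pairs.
\end{lemma}
\begin{IEEEproof}
Let $(x,\chi)$ be spurious, and let $F$ be the potential for $v=\chi$. Measure currents in units of $g$. The port currents are then the integers $x_l$, and the power is $x^\top\chi=1$.

For a level $t$ between $\min F$ and $\max F$ that is not a value of $F$, let $I(t)$ be the total resistor current crossing that level. Some resistor crosses it, and all crossing currents run downward. By the current law, $I(t)$ is a signed sum of port currents. Hence $I(t)$ is a positive integer.

The power equals $\int I(t)\,dt$. Also $\max F-\min F\ge1$, because $\chi$ is a nonzero integer vector. It follows that $I(t)=1$ at every such level, and one may take $\min F=0$ and $\max F=1$.

Potentials within a cluster differ by integers. Thus $F$ has at most $h+2$ values, separated by at most $h+1$ gaps, and a total current of $1$ crosses each gap. Consequently:
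\begin{enumerate}
\item[a)] Every resistor current has magnitude at most $1$, and at most $2(h+1)$ of them have magnitude at least $1/2$.
\item[b)] A resistor with current $\pm1$ is alone across a gap, so it is a bridge. There are at most $h+1$ such resistors.
\item[c)] The current of a bridge is a signed sum of port currents, so it is $0$ or $\pm1$.
\end{enumerate}

Delete the bridges from the network graph. The remaining edges split into at most $3c$ \emph{chains}, that is, paths or circuits whose interior nodes have degree two in the remaining graph. By c), the currents along a chain are congruent modulo $1$.

Suppose that one of these currents is nonzero. By a) and b), each of them equals $\lambda$ or $\lambda-1$ for some $0<\lambda<1$. One of these two values has magnitude at least $1/2$, so it occurs at most $2(h+1)$ times. A run of the other value is strictly monotone in $F$, so it has at most $h+1$ edges. The chain therefore has at most $(2h+5)(h+1)$ edges. Let $E_0$ be the union of all chains of at most this length.

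Next let $e$ be a bridge that carries current. If $|V_e|=1$, then $e$ is alone across every gap and the pair is genuine. Hence $V_e$ is not an integer, and $e$ joins two different clusters. Every resistor joining those two clusters has a noninteger voltage and so carries current. By b) and c), at most $h+1$ bridges join them. Let $E_1$ be the set of outer bridges whose two clusters are joined by at most $h+1$ bridges.

The sets $E_0$ and $E_1$ do not depend on the pair, and
\begin{align*}
|E_0|+|E_1|&\le3c(2h+5)(h+1)+\tfrac12h(h+1)^2\\
&\le9(k+1)^3 .
\end{align*}
The resistor voltages of every spurious pair form a nonzero vector supported on $E_0\cup E_1$. By Lemma~\ref{lem:pairs}, these vectors are orthogonal for the inner product $\sum_eg_eV_eV'_e$. The bound follows.
\end{IEEEproof}

A list of split pairs can be computed from $Y$ alone. Try as probe data all tuples of at most $\tau$ vectors in $\{0,\pm1\}^n$ with at most $\Delta$ nonzero entries each, together with all conductances from \eqref{eq:cand}. Run the computation of Lemma~\ref{lem:decode}, discarding attempts that fail. Keep each nonzero output $x$ for which both $x$ and $Y^{-1}x/(x^\top Y^{-1}x)$ lie in $\{0,\pm1\}^n$. The resulting split pairs are called \emph{visible}, and are listed in a fixed order. There are polynomially many trials. By Lemmas~\ref{lem:decode} and~\ref{lem:pairs}, a probe consisting of inner bridges yields a visible genuine pair.

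\begin{definition}\label{def:search}
A \emph{search} is a procedure with polynomially many steps that may guess $O(\log n)$ bits and a bounded number of real numbers $\theta$. It depends on $\theta$ only through arithmetic operations and tests $p(\theta)=0$, where $p$ is a rational polynomial of polynomial degree and bit size. It aborts if an instruction cannot be carried out. A \emph{run} is a choice of the bits and of the outcomes of the tests.
\end{definition}

\begin{lemma}\label{lem:search}
There is a search with input $Y$ that has the following property. For every network with admittance $Y$ and $h\ge1$, some guesses make it output $\phi_e$ for an outer resistor $e$. The entries of $Y$ may be rational functions of earlier real guesses, of bounded degree and with a common denominator. The output then has the same form.
\end{lemma}
\begin{IEEEproof}
The search keeps a matrix $M$, initially $Y$, an integer matrix $\Pi$, initially the identity, and a set of marked split pairs of $M$, initially empty. It has four moves.
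\begin{enumerate}
\item \emph{Contract.} Take the first visible unmarked pair $(x,\chi)$ of $M$, and the first $j$ with $x_j\ne0$. Let the integer matrix $Q$ parametrize $\{v:x^\top v=0\}$ by the coordinates other than $j$. Replace $M$ by $Q^\top MQ$. Replace $\Pi$ by $(I-\chi x^\top)\Pi$ with row $j$ deleted. Replace each marked pair $(x',\chi')$ by $Q^\top x'$ and $\chi'$ with entry $j$ deleted.
\item \emph{Mark.} Mark the first visible unmarked pair.
\item \emph{Delete.} Guess the data of a probe and one of its resistors $e$. Compute $\phi_e$, and check that its entries lie in $\{0,\pm1\}$. Replace $M$ by $M-g_e\phi_e\phi_e^\top$, and erase all marks.
\item \emph{Stop.} Obtain a vector $\phi$ from guessed probe data. If $M$ has order at most $N_0$, the entries of $\phi$ may instead be guessed directly. Output $\Pi^\top\phi$.
\end{enumerate}
The default move is Contract. At most $(k+1)(9(k+1)^3+1)$ other moves are allowed, and their times and types are guessed.

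Given the unknown network, a successful run is now described. It maintains a current network with the following properties:
\begin{itemize}
\item its admittance is $M$, its network graph is connected, its value of $h$ is unchanged, and its value of $c$ has not increased;
\item it has the original outer resistors, and their voltages under $\Pi v$ equal their original voltages under $v$;
\item all marked pairs are spurious.
\end{itemize}

If the current network has at most $N_0$ nodes, Stop with $\phi_e$ for an outer resistor $e$. One exists because $h\ge1$ and the network graph is connected. Otherwise take a probe, by Lemma~\ref{lem:probe}. If it contains an outer resistor, Stop with that resistor.

If the probe contains an inner resistor that is not a bridge, Delete that resistor. Its term in \eqref{eq:power} depends only on $v$. Hence no potential changes, the new admittance is as stated, and $c$ drops by one.

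In the remaining case the probe consists of inner bridges, so some visible pair is genuine and therefore unmarked. If the first visible unmarked pair is spurious, Mark it. If it is genuine, it belongs to an inner bridge $e$, and the move is Contract. In the network, contract $e$ and remove port $j$ from the circuit of ports thus created. This preserves $h$, $c$ and connectivity, and by \eqref{eq:power} the new admittance is $Q^\top MQ$.

To check the other properties, write $v=(x^\top v)\chi+v'$, so that $x^\top v'=0$. Under $\chi$, no resistor other than $e$ has a voltage. Under $v'$, resistor $e$ has no voltage, and all potentials agree with those of the contracted network. This justifies the new $\Pi$. Each marked pair has $x^\top\chi'=0$ by Lemma~\ref{lem:pairs}. It therefore becomes a split pair of the new network with the same resistor voltages, and the marked pairs remain distinct and spurious.

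This run has at most $k$ deletions. By Lemma~\ref{lem:spurious}, it has at most $9(k+1)^3$ markings in each of the at most $k+1$ intervals that they determine. Each contraction lowers the order of $M$, so the run reaches Stop within its allowance.

It remains to check the requirements of Definition~\ref{def:search} on all runs. Each Delete or Stop guesses $O(\log n)$ bits and boundedly many reals. Contract uses only vectors with entries in $\{0,\pm1\}$, so it does not raise degrees in $\theta$, and it adds $O(\log n)$ bits to coefficients. Delete adds a term that is linear in one guess. Stop introduces only boundedly many denominators, namely conductances and sums of resistances of the probe. The tests involving $M^{-1}$ use determinants of degree $O(n)$ in boundedly many variables, which have polynomial size and are computable by interpolation.
\end{IEEEproof}

\begin{lemma}\label{lem:runs}
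All runs of a search that occur for some real $\theta$ can be listed in polynomial time.
\end{lemma}
\begin{IEEEproof}
Fix the guessed bits, which have polynomially many values. The tests then form a decision tree of depth at most $L$, with polynomials of degree at most $\delta$ in $d$ variables.

It is claimed that the points of an irreducible complex variety $W$ of dimension $j$ reach at most $(1+L\delta)^j\deg W$ leaves. This is clear for $j=0$. For $j>0$, a generic point of $W$ follows one path. Any point that leaves this path lies on $W\cap\{p=0\}$, for one of at most $L$ polynomials $p$ that do not vanish identically on $W$. By B\'ezout's inequality \cite{Hei}, the components of each such section have dimension $j-1$ and total degree at most $\delta\deg W$. The claim follows by induction.

Thus at most $(1+L\delta)^d$ leaves are reached. Explore the tree, using Fact~B to discard branches that no real $\theta$ follows.
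\end{IEEEproof}

\subsection{Main Proof}

Given a network, delete its loops and merge parallel elements into single \emph{branches}. Extend the port graph to a spanning tree by drawing $h$ auxiliary edges alongside suitable branches. The tree paths of the branches are the columns of a network matrix $\hat A$ with $n+h$ rows, the first $n$ of which belong to the ports. Such a matrix, taken up to the order and signs of its columns, is called a \emph{configuration} of the network. Together with the branch admittances it determines the admittance of the network, the auxiliary edges being open circuits.

\medskip
\textit{Theorem~2:}
Fix $k\ge0$. Given a symmetric rational matrix $Y$ of order $n$ and rank $r$, one can compute in polynomial time a list of network matrices that contains a configuration of every network with admittance $Y$ and at most $r+k$ resistors.

\begin{IEEEproof}
One may assume that $Y$ is non-negative definite, since otherwise there is no such network. Choose $J$ as in Theorem~1, and put a unit resistor across each port in $J^c$. The resulting admittance $Y_0$ is known and nonsingular. Any network in the statement now has at most $n+k$ resistors, so $h+c\le k$ by Lemma~\ref{lem:count}.

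Guess $h$. If $h\ge1$, use Lemma~\ref{lem:search} to obtain $\phi_e$ for an outer resistor $e$. Add a new port across $e$, keeping $e$ in place. This lowers $h$ by one and leaves the network graph unchanged.

To find the new admittance, fix $v$ and let $z\in\mathbb{R}^h$ be the displacements of $h$ of the clusters from their actual potentials, the last cluster being held fixed. The power is $v^\top Y_0v+z^\top Kz$ with $K$ positive definite. The voltage across $e$ is $\phi_e^\top v+q^\top z$ with $q\ne0$. Minimizing the power with this voltage prescribed gives
\[
Y_1=\begin{bmatrix}Y_0&0\\0&0\end{bmatrix}
+\mu\begin{bmatrix}\phi_e\\-1\end{bmatrix}\begin{bmatrix}\phi_e\\-1\end{bmatrix}^{\!\top},
\qquad \mu=\frac1{q^\top K^{-1}q}.
\]
Guess $\mu$, and repeat the step until $h$ ports have been added. Then subtract the unit conductances that were added at the start.

The whole procedure is a search. By Lemma~\ref{lem:runs}, one obtains polynomially many matrices $P(\theta)$ whose entries are rational functions of bounded degree in boundedly many variables. For each network in the statement, one of them satisfies, at some real $\theta$,
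\[
P(\theta)=\sum_eg_e\hat a_e\hat a_e^\top ,
\]
where the $\hat a_e$ are the columns of a configuration of that network.

It remains to apply Lemma~\ref{lem:ced} for all $\theta$ at once. The vectors \eqref{eq:aij} depend only on the signs of the functions $P_{ij}$ and $P_{il}\pm P_{ij}$. List the realizable sign conditions by Fact~B. For each of them, the weights \eqref{eq:w} are fixed linear forms in the entries of $P$. List their realizable signs as well. In each case collect the vectors of positive weight, and keep the resulting matrix if it is a network matrix, using Fact~A. By Lemma~\ref{lem:ced}, every required configuration is obtained.
\end{IEEEproof}

\section{Proof of Theorem~3}

A branch of a mechanical network has admittance
\begin{equation}\label{eq:branch}
y_e(s)=\alpha_e/s+\beta_e+\gamma_es ,
\end{equation}
where the coefficients are non-negative and not all zero. A positive $\alpha_e$, $\beta_e$ or $\gamma_e$ requires one spring, damper or inerter, respectively. The set of positive coefficients is called the \emph{type} of the branch, so there are seven types.

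\subsection{A Preliminary Lemma}

Write a configuration as $\hat A=\left[\begin{smallmatrix}A\\D\end{smallmatrix}\right]$, where $A$ has $n$ rows and $D$ has $h$ rows. Let the $\nu$ columns of $H$ be a basis of $\ker\hat A$. For a configuration of an actual network, $D$ has full row rank, because each auxiliary edge lies alongside a branch. Also $\nu\le c$, because $\ker\hat A$ is the cycle space of the branches.

\begin{lemma}\label{lem:values}
Suppose that $D$ has full row rank, and put $G=\diag(y_e(s))$. The network has admittance $Y(s)$ if and only if $\hat AI_0=\left[\begin{smallmatrix}Y\\0\end{smallmatrix}\right]$ has a solution $I_0$ and, for any such solution, the equation
\begin{equation}\label{eq:ohm}
GD^\top\Theta-H\Xi=I_0-GA^\top
\end{equation}
has a solution $\Theta,\Xi$ over $\mathbb{R}(s)$. The coefficient matrix $[GD^\top,-H]$ has full column rank $h+\nu$.
\end{lemma}
\begin{IEEEproof}
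Let $\Theta v$ be the voltages of the auxiliary edges. By the voltage law, the branch voltages are $(A^\top+D^\top\Theta)v$. By the current law, the port currents are $Yv$ exactly when the branch currents have the form $(I_0+H\Xi)v$. Equation \eqref{eq:ohm} is the branch law relating them.

If $GD^\top z=H\xi$, then $DGD^\top z=0$, since $DH=0$. The matrix $DGD^\top$ is positive definite at $s=1$, so $z=0$ and then $\xi=0$. This proves the rank claim, and also shows that the network has a unique solution for each $v$.
\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~3:}
Fix $k\ge0$. There is a polynomial-time algorithm for the following problem. The input is an $n\times n$ matrix $Y(s)$ over $\mathbb{Q}(s)$, of rank $r$, and integers $m_1,m_2,m_3$. Decide whether $Y(s)$ is the admittance of a network with at most $r+k$ elements, of which at most $m_1$ are springs, at most $m_2$ are dampers and at most $m_3$ are inerters. If such a network exists, the algorithm constructs one, with real algebraic element values.

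\begin{IEEEproof}
At each real $s>0$, a mechanical network behaves as a resistive network on the same graph. By Lemma~\ref{lem:count}, the rank of its admittance is the same for all such $s$. One may therefore reject the input unless $Y(1)$ is defined, symmetric and of rank $r$.

Apply Theorem~2 to $Y(1)$. The list contains a configuration of every admissible realization of $Y(s)$. Keep only the matrices for which $D$ has full row rank, $h+\nu\le k$, and $I_0$ exists. By Lemmas~\ref{lem:count} and~\ref{lem:values}, no required configuration is lost.

For each remaining matrix, try every set $B$ of $h+\nu$ branches. Let $\theta$ consist of the at most $3k$ coefficients \eqref{eq:branch} of these branches. Let $\delta(s,\theta)$ be the determinant of the rows $B$ of $[GD^\top,-H]$. By Lemma~\ref{lem:values}, every realization has some $B$ for which $\delta(\cdot,\theta)\not\equiv0$. For this $B$, Cramer's rule expresses $\Theta$ and $\Xi$ in terms of $s$ and $\theta$.

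Substitute these expressions into the row of \eqref{eq:ohm} belonging to a branch $e\notin B$. Clear denominators and compare coefficients of $s$. This gives polynomially many equations of bounded degree, involving only $\theta,\alpha_e,\beta_e,\gamma_e$. For each of the seven types, use Fact~B to eliminate $\alpha_e,\beta_e,\gamma_e$. The result is a condition on $\theta$ that holds exactly when branch $e$ can be given values of that type.

Now list the realizable sign conditions of all polynomials obtained in this way, together with the coordinates of $\theta$ and the coefficients of $\delta$ as a Laurent polynomial in $s$. Keep those for which $\delta\not\equiv0$ and the branches in $B$ have admissible coefficients. Each of them fixes the types of the branches in $B$, and a set of available types for every other branch. These other branches can be chosen independently. Dynamic programming over the numbers of springs, dampers and inerters used decides whether some choice meets all four bounds.

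If a choice exists, take the sample point $\theta$, solve for the three coefficients of each remaining branch, and build the graph by Fact~A. By Lemma~\ref{lem:values}, this network has admittance $Y(s)$. Conversely, every admissible realization gives such a choice. There are polynomially many cases, and each takes polynomial time.
\end{IEEEproof}

\section{Realizability of $n$-Port Networks with One Damper and One Inerter}

Take $k=4$, $m_1=r+2$ and $m_2=m_3=1$ in Theorem~3. Then realizability of an $n$-port admittance of rank $r$ with at most one damper, one inerter and $r+2$ springs is decidable in polynomial time. For $n=r=1$ this is the three-spring problem of \cite[Theorems~5 and~6]{Supp}. No distinction is needed according to whether the spring subnetwork has an admittance. Taking $k=k'+2$ and $m_1=r+k'$ allows $r+k'$ springs for any fixed $k'$.

Taking $m_1=m_3=0$ gives the resistive problem, which was solved for $n=3$ in \cite{Supp,WC}. More generally, applying Theorem~3 with $0,1,\dots,k$ in turn computes the least number of elements of an admittance whenever that number is at most $r+k$. Whether the exponent of the running time can be made independent of $k$ is not settled here.

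\end{document}
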